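# Second-Order Bounds for [0,1]-Valued Regression Take log log n Loss Minimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable $[0,1]$-valued regression from $n$ i.i.d. samples. Li and Jun (2025) asked whether minimizing a loss function can give a second-order bound, meaning an error bound that scales with the average conditional variance $\sigma^2$. Their betting loss does so, but each evaluation of it contains a maximization over the function class. We determine what is possible when the class is accessed only by minimizing objectives over it. For large $n$, the best error achievable with $k$ minimizations is $\sigma^{1-2^{1-k}}/\sqrt n$, up to logarithmic factors and constants depending on $k$. Thus no single class-independent loss beats least squares in the worst case, and $(1+o(1))\log_2\ln n$ minimizations are necessary and sufficient for a second-order bound up to logarithms. The upper bound comes from a simple algorithm that repeatedly re-centers a log loss at its previous fit. This loss is nonconvex, and necessarily so: with convex losses, even exponentially many minimizations can fail to improve on least squares by more than a logarithmic factor.

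## 1 Introduction

In $[0,1]$-valued regression, a learner receives i.i.d. pairs $D_n=\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in[0,1]$. A class $\mathcal F$ contains the conditional mean $f^*$, and the learner wants a predictor close to $f^*$ in mean absolute error. Many bandit and reinforcement learning algorithms use this task as a subroutine. They solve it by minimizing a loss over $\mathcal F$, which is the basic operation available for a rich model.

The choice of loss matters. The squared loss gives error $\sqrt{\ln|\mathcal F|/n}$. The log loss gives a *first-order* bound, which improves when $f^*$ is near $0$ or $1$ (Foster and Krishnamurthy, 2021; Li and Jun, 2025). The stronger *second-order* bound is
$$\sqrt{\sigma^2\ln|\mathcal F|/n}+\ln|\mathcal F|/n .$$
The betting loss of Li and Jun (2025) attains it up to logarithms without modeling the variance. So does the sign-based estimator of Baraud and Maillard (2025), as analyzed by Li, Han and Jun (2026).

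Both estimators solve a min-max problem over $\mathcal F\times\mathcal F$, in which the score of a predictor depends on the rest of the class. Neither supplies a loss that can simply replace the squared loss in a training routine. This leaves the following question.

> *Can ordinary loss minimization deliver a second-order bound, and if so, how many minimizations does it take?*

We answer it with three theorems.

- **A few minimizations suffice** (Theorem 1). Minimizing $k$ explicit per-sample losses in sequence gives error about $\sigma^{1-2^{1-k}}\sqrt{\ln|\mathcal F|/n}$. After $\lceil\log_2\ln n\rceil$ steps, this is the second-order bound up to one logarithmic factor.
- **Fewer do not** (Theorem 3). The exponent $1-2^{1-k}$ is optimal for every $k$, even for objectives that are non-additive, randomized and arbitrarily data-dependent. For $k=1$ the exponent is zero, so for class-independent losses the answer to Li and Jun's question is no.
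- **Convex losses do not** (Theorem 5). A learner restricted to convex losses, such as weighted least squares or log loss, needs exponentially many minimizations.

Section 5 discusses related work, and the appendix contains the proofs.

## 2 Preliminaries

**Notations.** We write $f_x=f(x)$ and use $\mathbb E_n$ for the average over $D_n$. The symbol $\lesssim$ hides a universal constant.

**Regression with $[0,1]$-valued label.** We assume that $\mathcal F\subseteq[0,1]^{\mathcal X}$ contains $f^*(x)=\mathbb E[y\mid x]$. Define
$$\sigma_x^2=\operatorname{Var}(y\mid x),\qquad \sigma^2=\mathbb E_x\sigma_x^2,\qquad \operatorname{err}(f)=\mathbb E_x|f_x-f^*_x| .$$
For finite $\mathcal F$ and $\delta\in(0,1)$, let
$$\gamma=\frac{\ln(8|\mathcal F|^2/\delta)}{n},\qquad V=\sigma^2+\gamma,\qquad \varepsilon^*=\sqrt{V\gamma}.$$
Then $\varepsilon^*$ is the second-order rate $\sqrt{\sigma^2\gamma}+\gamma$, up to a constant.

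**Minimization oracles.** A *call* submits an objective $J:[0,1]^{\mathcal X}\to\mathbb R\cup\{+\infty\}$ and receives a minimizer of $J$ over $\mathcal F$. The whole minimizing function is revealed. A *$k$-call learner* sees $D_n$, makes $k$ adaptively chosen calls, and outputs any function $\hat f:\mathcal X\to[0,1]$. It may randomize and compute without limit, but has no other access to $\mathcal F$. All its rules are assumed measurable.

A call is *convex* if
$$J(f)=\sum_j\ell_j(f(x'_j))$$
for finitely many points $x'_j\in\mathcal X$ and convex functions $\ell_j$ that are finite on $(0,1)$. The points need not belong to the sample. Convex calls include the squared, log, absolute and Huber losses, with arbitrary nonnegative weights and pseudo-labels.

In our lower bounds, $x$ is uniform on $\mathcal X=\{1,\dots,N\}$ and the oracle breaks ties lexicographically. The learner may know the marginal of $x$ and upper bounds on $\sigma^2$ and $|\mathcal F|$.

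## 3 Second-Order Bound via Re-centered Log Loss

The derivative of the log loss at a prediction $a$ is $(a-y)/(a(1-a))$. It is therefore most sensitive near $0$ and $1$, which helps when $f^*$ lies there. Given a preliminary fit $g$, we know instead that $f^*$ lies near $g$, so we move the sensitive point to $g$. For $\tau>0$, define the *re-centered log loss*
$$
\ell_g(a,y)=\int_g^a\frac{s-y}{\tau+|s-g|}\,ds
=|a-g|-\big(\tau+(y-g)\operatorname{sign}(a-g)\big)\ln\Big(1+\frac{|a-g|}{\tau}\Big).
$$
Its expectation over $y$ is minimized at $a=\mathbb Ey$, whatever the center $g$.

> **Algorithm 1: Iterated re-centering**
>
> **Input:** dataset $D_n$, number of calls $k$, and $\gamma$.
>
> 1. Compute $f_1\in\arg\min_{f\in\mathcal F}\mathbb E_n(f_x-y)^2$.
> 2. Set $\hat V=\mathbb E_n(f_1(x)-y)^2+\gamma$. Let $\tau$ be the largest integer power of $2$ not exceeding $(\gamma\hat V)^{1/2}$.
> 3. For $j=1,\dots,k-1$, compute $f_{j+1}\in\arg\min_{f\in\mathcal F}\mathbb E_n\,\ell_{f_j(x)}(f_x,y)$.
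> 4. Return $f_k$.

All steps use the same data, and each minimization may be inexact by an additive $1/n$.

**Theorem 1.** *Let $\mathcal F$ be finite and $\gamma\le1/2$. With probability at least $1-\delta$, for all $k\ge1$,*
$$\operatorname{err}(f_k)\le204\,\Lambda\,V^{\frac12-2^{-k}}\sqrt\gamma,\qquad\text{where }\Lambda=\ln(7/V).$$
*If step 2 is replaced by $\tau=1/n$, so that $\gamma$ is not needed as input, the same bound holds with $\Lambda=\ln(n+1)$.*

Once $k\ge\log_2\ln(1/V)$, we have $V^{-2^{-k}}\le e$. Since $V\ge1/n$, the choice $k=\lceil\log_2\ln n\rceil$ always gives
$$\operatorname{err}(f_k)\lesssim\Lambda\big(\sqrt{\sigma^2\gamma}+\gamma\big).$$

The label enters $\ell_g$ through a coefficient of only logarithmic size, so the empirical loss fluctuates by about $\Lambda\varepsilon^*$. Meanwhile, the excess population loss of $f$ is at least about $\operatorname{err}(f)^2/(\operatorname{err}(f)+\operatorname{err}(g))$. Each call thus replaces the current error bound by its geometric mean with $\Lambda\varepsilon^*$.

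**Corollary 2 (Infinite classes).** *For $\tau=1/n$, Theorem 1 holds with a larger constant when $|\mathcal F|$ is replaced by the size of an $n^{-2}$-cover of $\mathcal F$ in supremum norm. For the linear class $\{x\mapsto x^\top\theta+\frac12:\|\theta\|_2\le\frac12\}$ on the unit ball of $\mathbb R^d$, this gives $\gamma\lesssim d\ln(n/\delta)/n$.*

## 4 Lower Bounds for Loss Minimization

The exponent in Theorem 1 cannot be improved by any choice of objectives.

**Theorem 3.** *Let $k\ge1$, $v\in(0,1/4]$, $\lambda\ge1$ and $n\ge\lambda/v^3$. Put $c_k=2^{-15k^2}$. There is a finite domain on which the following holds. For every $k$-call learner, there is a realizable problem with $|\mathcal F|\le k+1$ and $\sigma^2\le v$ such that*
$$\mathbb P\Big(\operatorname{err}(\hat f)\ge c_k\,v^{\frac12-2^{-k}}\sqrt{\lambda/n}\Big)\ge c_ke^{-\lambda}.$$

Taking $\lambda$ of order $\ln(1/\delta)$ matches Theorem 1 up to $\ln(1/v)$ and a constant depending on $k$. For $k=1$, every objective fails on some class of two functions: with constant probability the error is $\Omega(n^{-1/2})$, even though $\sigma^2\le n^{-1/3}$. This does not contradict Li and Jun (2025), whose objective depends on $\mathcal F$.

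The obstruction is a Condorcet cycle. We construct three predictors and one dataset. For each pair of predictors, the data are plausible under a problem in which one of the two is the truth, and these three preferences form a cycle. An objective ranks the predictors transitively, so it gets some pair wrong. Nesting the cycle $k$ times defeats $k$ calls.

**Corollary 4.** *Fix $a>1$. The least number of calls that guarantees*
$$\operatorname{err}(\hat f)\le(\ln n)^a\big(\sqrt{\sigma^2\gamma}+\gamma\big)$$
*with probability $1-\delta$, for every given $\delta$ and every realizable problem with a finite class, is $(1+o(1))\log_2\ln n$.*

Algorithm 1 uses a loss that is not convex in the prediction. One might hope to restore convexity by making more calls, but this is impossible with polynomially many.

**Theorem 5.** *Let $v\in(0,1/4]$, and let $d,n,K$ be positive integers with $n\ge d/v^2$ and $\beta:=\ln(100Kn)\le d$. On a domain of size $100n^2$, for every learner making $K$ convex calls, there is a realizable problem with $\ln|\mathcal F|\lesssim d\ln n$ and $\sigma^2\le v$ such that, with probability at least $1/2$,*
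$$\operatorname{err}(\hat f)\ge\frac1{160}\sqrt{\frac dn}\,\min\Big\{1,\sqrt{\frac{vd}{\beta}}\Big\}.$$

Thus $e^{vd}/(100n)$ convex calls improve on the least squares rate by at most a factor $O(\sqrt{\ln n})$. For example, take $v=n^{-1/4}$ and $d=\lfloor\sqrt n\rfloor$. Then $e^{\Omega(n^{1/4})}$ convex calls leave error $\Omega(n^{-1/4})$, while Algorithm 1 reaches $\tilde O(n^{-3/8})$ in $O(\ln\ln n)$ calls. In this example, matching Algorithm 1 up to logarithms requires $\ln K\ge\ln|\mathcal F|/\operatorname{polylog}(n)$.

## 5 Related Work

**Second-order regression.** The closest results are those of Li and Jun (2025), Baraud and Maillard (2025), and Li, Han and Jun (2026). They establish the statistical rate with min-max estimators, and the last two also treat misspecification, which we do not. Our bound pays an additional factor $\Lambda$ in exchange for using only loss minimization. Maximum likelihood gives second-order bounds when the entire conditional distribution is modeled (Wang, Kallus and Sun, 2024). Jia et al. (2024) obtain second-order bandit regret from a model of the mean, with a dependence on the eluder dimension.

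**Limits of particular losses.** Foster and Krishnamurthy (2021) show that the squared loss is not first-order. Wang, Kallus and Sun (2024) show that the log loss is not second-order. Compton and Schramm (2026) prove a barrier for convex M-estimators in a linear model with a planted set of noiseless samples. Our lower bounds cover adaptive sequences of minimizations followed by arbitrary post-processing. Oracle lower bounds of this general kind appear in online learning (Hazan and Koren, 2016).

**Tournaments.** Pairwise comparison for $L_1$ estimation goes back to Yatracos (1985). Tournaments can run in time nearly linear in the number of hypotheses (Daskalakis and Kamath, 2014), but they require a list of those hypotheses.

**Borrowed tools.** Our loss is a negative quasi-likelihood (Wedderburn, 1974) with working variance $\tau+|a-g|$. Its potential resembles the signed entropy of Ghai, Hazan and Singer (2020), and re-centering is familiar from restarted first-order methods (Juditsky and Nesterov, 2014). Lemma 9 is an approximate version of the known fact that consistent marginals extend to a signed measure (see Abramsky and Brandenburger, 2011). Lemma 11 uses the $\varepsilon$-net idea of Haussler and Welzl (1987).

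## 6 Conclusion

Variance adaptivity is attainable by ordinary loss minimization. For general classes it requires about $\log_2\ln n$ successive minimizations, and convex losses cannot achieve it efficiently.

We do not know whether the factor $\Lambda$ can be removed with $O(\ln\ln n)$ calls. We also do not know whether the exponent in Theorem 1 remains optimal for $\sigma^2\ll n^{-1/3}$. Finally, our results count oracle calls, so they do not settle the running time for any particular class.

# Appendix

## A Proof of Theorem 1

We use Bernstein's inequality in the following form. If $|Z|\le H$, then with probability at least $1-e^{-n\gamma}$,
$$\mathbb EZ-\mathbb E_nZ\le\sqrt{2\gamma\,\mathbb EZ^2}+2H\gamma.\tag{1}$$
Note that $1/n\le\gamma\le\varepsilon^*$ and $V\le1$. Put $R=\sqrt{\gamma/V}\le1$, so that $\gamma/R=\varepsilon^*$. In the next two lemmas, $\tau>0$ is fixed and $\Lambda\ge\max\{1,\ln(1+R/\tau)\}$.

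**Lemma 6.** *For $a,b,g,y\in[0,1]$, let*
$$w(s)=\frac1{\tau+|s-g|},\qquad W=\int_b^aw(s)\,ds,\qquad B=\int_b^a(s-b)w(s)\,ds\ge0.$$
*Then:*

1. *$\ell_g(a,y)-\ell_g(b,y)=B-(y-b)W$. Both this difference and $B$ are at most $|W|$ in absolute value.*
2. *$(a-b)^2\le2B\,(\tau+|b-g|+|a-b|)$.*
3. *$|W|\le2\Lambda+1/R$ and $W^2\le8\Lambda^2+4B/R$.*

*Proof.* The difference in part 1 is $\int_b^a(s-y)w(s)\,ds$, and $|s-y|,|s-b|\le1$. Part 2 holds because $1/w(s)\le\tau+|b-g|+|a-b|$ for $s$ between $b$ and $a$.

For part 3, assume $a\ge b$ by symmetry. Write $w=w_1+w_2$ with $w_1=w\,\mathbf 1\{|s-g|\le R\}$. Then $\int w_1\le2\ln(1+R/\tau)\le2\Lambda$ and $w_2\le1/R$, which gives the first bound. Also,
$$\Big(\int_b^aw_2\Big)^2=2\int_b^aw_2(s)\int_b^sw_2(r)\,dr\,ds\le\frac2R\int_b^a(s-b)w(s)\,ds=\frac{2B}R .$$
The second bound follows from $(p+q)^2\le2p^2+2q^2$. ∎

**Lemma 7.** *Fix $f,g\in\mathcal F$ and let $Z=\ell_{g_x}(f_x,y)-\ell_{g_x}(f^*_x,y)$. Then*
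$$\operatorname{err}(f)^2\le2\,\mathbb EZ\cdot\big(\tau+\operatorname{err}(g)+\operatorname{err}(f)\big).\tag{2}$$
*Moreover, with probability at least $1-e^{-n\gamma}$,*
$$\mathbb EZ\le2\,\mathbb E_nZ+32\Lambda\varepsilon^*.\tag{3}$$

*Proof.* Apply Lemma 6 with $a=f_x$ and $b=f^*_x$. Realizability gives $\mathbb EZ=\mathbb EB$. Part 2 and Cauchy–Schwarz then give (2).

Let $H=2\Lambda+1/R$, so that $|Z|\le H$ and $\gamma H\le3\Lambda\varepsilon^*$. Since $\sigma_x^2\le1/4$,
$$\mathbb EZ^2=\mathbb EB^2+\mathbb E[\sigma_x^2W^2]\le H\,\mathbb EB+8\Lambda^2\sigma^2+\mathbb EB/R\le2H\,\mathbb EZ+8\Lambda^2\sigma^2 .$$
By (1),
$$\mathbb EZ-\mathbb E_nZ\le2\sqrt{\gamma H\,\mathbb EZ}+4\Lambda\varepsilon^*+2\gamma H\le\tfrac12\mathbb EZ+4\gamma H+4\Lambda\varepsilon^*\le\tfrac12\mathbb EZ+16\Lambda\varepsilon^* .$$
This is (3). ∎

**Proof of Theorem 1.** *The first call.* For $Z=(f_x-y)^2-(f^*_x-y)^2$, we have $|Z|\le1$, $\mathbb EZ=\mathbb E(f_x-f^*_x)^2$ and $\mathbb EZ^2\le4\mathbb EZ$. So (1) gives $\mathbb EZ\le2\mathbb E_nZ+12\gamma$. When this holds for every $f\in\mathcal F$,
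$$\mathbb E(f_1(x)-f^*_x)^2\le14\gamma,\qquad\operatorname{err}(f_1)\le4\sqrt\gamma .$$

*The choice of $\tau$.* Apply (1) to $\pm Z$ with $Z=(f_x-y)^2$, for every $f\in\mathcal F$. This gives $|\mathbb EZ-\mathbb E_nZ|\le\frac12\mathbb EZ+3\gamma$. For $f=f_1$ we have $\mathbb EZ\in[\sigma^2,\sigma^2+14\gamma]$, and hence $V/7\le\hat V\le25V$.

Thus $\tau$ is one of at most five powers of two in the deterministic interval $[\varepsilon^*/6,5\varepsilon^*]$. Each satisfies $R/\tau\le6/V$, so $\Lambda=\ln(7/V)$ is admissible. For $\tau=1/n$, the choice $\Lambda=\ln(n+1)$ is admissible.

Require (3) for all these values of $\tau$ and all pairs $f,g\in\mathcal F$. In total we have used (1) at most $3|\mathcal F|+5|\mathcal F|^2\le8|\mathcal F|^2$ times, so everything holds with probability at least $1-\delta$.

*The recursion.* Let $e_j=\operatorname{err}(f_j)$ and $A=68\Lambda\varepsilon^*\ge\tau$. For $(f,g)=(f_{j+1},f_j)$, we have $\mathbb E_nZ\le1/n$ because $f^*\in\mathcal F$. Inequalities (2) and (3) give
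$$e_{j+1}^2\le A(A+e_j+e_{j+1})\le3A\max\{A,e_j,e_{j+1}\}.$$
Hence $u_j=\max\{1,e_j/(3A)\}$ satisfies $u_{j+1}\le\sqrt{u_j}$. Since $u_1\le V^{-1/2}$, we conclude that $e_k\le3A\,V^{-2^{-k}}$. ∎

## B Proof of Corollary 2

We have $|\partial_a\ell_g(a,y)|\le1/\tau$ and
$$\partial_g\ell_g(a,y)=-\partial_a\ell_g(a,y)+\operatorname{sign}(a-g)\ln(1+|a-g|/\tau),$$
so $|\partial_g\ell_g|\le2/\tau$.

Apply (3) and the least squares inequality to the elements of the cover. Replacing $f$ and $g$ by their nearest cover elements changes the variable $Z$ of Lemma 7 by at most $5/n$ pointwise. It changes the excess squared loss by at most $2/n^2$. Both inequalities therefore hold on all of $\mathcal F$ with larger constants, and the recursion is unchanged. The linear class has a cover of size at most $(3n^2)^d$. ∎

## C Proof of Theorem 3

In this section and in Appendix E, labels and predictions lie in $[-1,1]$. The map $y\mapsto(1+y)/2$ returns to $[0,1]$, dividing errors by $2$ and variances by $4$. For a signed measure $\mu$, we write $|\mu|$ for its variation measure and $\|\mu\|$ for the total mass of $|\mu|$.

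**Chains.** Let $\mathcal T=\mathbb Z_3^k$ be the set of leaves of a ternary tree. A *chain* is a tuple of leaves $C=(s^1,\dots,s^k,t)$ in which $s^j$ has prefix $(t_1,\dots,t_{j-1},t_j+1)$. There are $M=3^{k(k+1)/2}$ chains. Each chain will index a function class whose true function is indexed by $t$.

Say that a leaf $r$ *precedes* a leaf $r'$ if $r_j=r'_j+1$ at the first coordinate $j$ where they differ. This relation is asymmetric, and each element of a chain precedes all later ones. Let $\mathcal K$ be the family of all subsets of chains, so $|\mathcal K|\le2^{k+1}M$. Every nonempty $S\in\mathcal K$ has a last element, which does not depend on the chain containing $S$.

**A random vector indexed by the leaves.** Define
$$D=(k+1)4^{k+1}M,\qquad\eta=\frac1{12MD}\sqrt{\frac{v\lambda}n},\qquad\epsilon_j=\eta\,v^{-2^{-j}}\quad(0\le j\le k).$$
The $\epsilon_j$ decrease, and $\epsilon_j^2/\epsilon_{j-1}=\eta=v\epsilon_0$. Since $n\ge\lambda/v^3$, we also have $D\epsilon_0\le v/12$.

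Attach an independent variable $\xi_w\sim\mathrm{Unif}[-1,1]$ to every node $w$ of the tree, including the root. Let
$$z_r=\sum_{j=0}^k\epsilon_j\,\xi_{r_{1:j}}\qquad(r\in\mathcal T),$$
and let $\nu$ be the law of $z\in\mathbb R^{\mathcal T}$. All measures below are supported on vectors whose entries have absolute value at most $(k+1)\epsilon_0<1$.

Write $z^S$ for $z$ with its coordinates outside $S$ set to zero. For $S\in\mathcal K$, let $m_S$ be the coordinate of $z$ at the last element of $S$, with $m_\emptyset=0$.

**Lemma 8.** *If $a\notin S$, $S\cup\{a\}\in\mathcal K$ and $|h|\le1$, then*
$$\big|\mathbb E_\nu[(m_{S\cup\{a\}}-m_S)\,h(z^S)]\big|\le k\eta .$$

*Proof.* The expectation is zero if $S=\emptyset$, or if $a$ is not last in $S\cup\{a\}$. Otherwise, fix a chain containing $S\cup\{a\}$. The last element of $S$ is $s=s^j$ for some $j\le k$, and $a$ has prefix $t_{1:j}$. With $A_r=\sum_{i\ge j}\epsilon_i\xi_{r_{1:i}}$, we have
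$$m_{S\cup\{a\}}-m_S=A_a-A_s.$$

No element of $S$ has prefix $t_{1:j}$. So the centered variable $A_a$ is independent of $z^S$ and contributes zero.

The only element of $S$ with prefix $t_{1:j-1}$ is $s$. Condition on all node variables except $\xi=\xi_{t_{1:j-1}}$ and those in $A_s$. Then $h(z^S)=h_0(\epsilon_{j-1}\xi+A_s)$ for some function with $|h_0|\le1$. The function $G(u)=\mathbb E_\xi h_0(\epsilon_{j-1}\xi+u)$ is an average of $h_0$ over a window of length $2\epsilon_{j-1}$, so it is $1/\epsilon_{j-1}$-Lipschitz. Since $\mathbb EA_s=0$,
$$|\mathbb E[A_sG(A_s)]|=|\mathbb E[A_s(G(A_s)-G(0))]|\le\frac{\mathbb EA_s^2}{\epsilon_{j-1}}\le\frac{k\epsilon_j^2}{\epsilon_{j-1}}=k\eta .\qquad∎$$

From now on, a subscript $C$ on $\mu$, $\nu$, $\pi$ or $Q$ denotes its image under $z\mapsto z^C$. The letter $t$ denotes the last element of $C$.

**Lemma 9.** *There is a signed measure $\mu$ with $\|\mu\|\le D\epsilon_0$ such that, for every chain $C$, the measure $e_C=\mu_C-z_t\nu_C$ satisfies $\|e_C\|\le D\eta$.*

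*Proof.* Define $\mu$ by
$$\int h\,d\mu=\sum_{T\in\mathcal K}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\mathbb E_\nu[m_S\,h(z^S)].$$
There are at most $4^{k+1}M$ terms and $|m_S|\le(k+1)\epsilon_0$. Hence $\|\mu\|\le D\epsilon_0$.

Let $|h|\le1$ depend only on the coordinates in $C$. By inclusion–exclusion, the terms with $T\subseteq C$ sum to $\mathbb E_\nu[m_Ch(z^C)]=\mathbb E_\nu[z_th(z)]$.

For any other $T$, choose $a\in T\setminus C$ and pair each $S\subseteq T\setminus\{a\}$ with $S\cup\{a\}$. The two terms have opposite signs, and $h(z^{S\cup\{a\}})=h(z^S)$. Lemma 8 bounds each pair by $k\eta$. Their total is at most $|\mathcal K|\,2^kk\eta\le D\eta$. ∎

The next lemma gives one distribution that is close to a realizable model for every chain at once.

**Lemma 10.** *There is a law $Q$ of $(z,y)$, with $y\in\{-1,0,1\}$, with the following property. For every chain $C$, there is a law $P_C$ with the same $z$-marginal as $Q_C$ such that*
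$$\mathbb E_{P_C}[y\mid z]=z_t,\qquad\mathbb E_{P_C}y^2=v,\qquad\chi^2(Q_C\|P_C)\le\frac\lambda{4n}.$$
*This marginal is $(1-v)\nu_C+v\pi_C$ for a probability measure $\pi$.*

*Proof.* Let
$$\pi=\frac{|\mu|}{2D\epsilon_0}+\sum_C\frac{|e_C|}{2MD\eta}+c\,\delta_0,$$
where $c$ makes the total mass one. Lemma 9 gives $c\ge0$. Define
$$Q(dz,0)=(1-v)\nu,\qquad Q(dz,\pm1)=\tfrac12\big(v\pi\pm(1-v)\mu\big).$$
Since $|\mu|\le2D\epsilon_0\pi\le v\pi/2$, this is a probability law, and $Q(dz,\pm1)\ge v\pi/4$.

The measure $e_C$ is supported on vectors fixed by $z\mapsto z^C$, so $|e_C|\le2MD\eta\,\pi_C$. Also $v|z_t|\le(k+1)\eta$. Hence $\zeta_C=(1-v)e_C-vz_t\pi_C$ satisfies
$$|\zeta_C|\le3MD\eta\,\pi_C=\tfrac14\sqrt{v\lambda/n}\;\pi_C\le\tfrac v4\,\pi_C .$$
Set
$$P_C(dz,0)=Q_C(dz,0),\qquad P_C(dz,\pm1)=Q_C(dz,\pm1)\mp\zeta_C/2.$$
Then $P_C(dz,\pm1)\ge v\pi_C/8$. The $z$-marginal and the probability $v$ of $y\ne0$ are unchanged. Moreover,
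$$P_C(dz,1)-P_C(dz,-1)=(1-v)\mu_C-\zeta_C=z_t\big((1-v)\nu_C+v\pi_C\big),$$
which says that $\mathbb E_{P_C}[y\mid z]=z_t$. Finally,
$$\chi^2(Q_C\|P_C)\le2\cdot\frac{v\lambda/(64n)}{v/8}=\frac\lambda{4n}.\qquad∎$$

**Proof of Theorem 3.** *Random problems.* Fix a chain $C$. For each $x\in\{1,\dots,N\}$, draw $z(x)$ independently from the $z$-marginal of $P_C$. Let labels at $x$ follow $P_C(\cdot\mid z(x))$. Define $f_r(x)=z_r(x)$ and
$$\mathcal F_C=\{f_r:r\in C\},\qquad\mathcal F_C^-=\{f_{s^1},\dots,f_{s^k}\}.$$
Almost surely, this problem is realizable in $\mathcal F_C$ with $f^*=f_t$.

Let $E_C$ be the event that the learner receives the same $k$ answers from $\mathcal F_C$ as from $\mathcal F_C^-$, given the same data and random seed.

*A reference experiment.* Draw distinct points $x_1,\dots,x_n$ uniformly. Draw the pairs $(z(x_i),y_i)$ independently from $Q$, and all other $z(x)$ independently from the $z$-marginal of $Q$. This defines $f_r$ for every leaf $r$, and hence every event $E_C$.

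We claim that some $E_C$ always occurs. Suppose that $s^1,\dots,s^{j-1}$, the prefix $t_{1:j-1}$ and the first $j-1$ answers have been chosen. They determine the next objective $J_j$. Comparing functions by $J_j$ with the oracle's tie-breaking, proceed as follows.

1. Let $s^j$ be a best leaf among those with prefix $t_{1:j-1}$.
2. Set $t_j=s^j_j-1$.
3. Answer with the best of $f_{s^1},\dots,f_{s^j}$.

After $k$ steps we have a chain $C$. All its elements after $s^j$ have prefix $t_{1:j-1}$, so none beats $s^j$ under $J_j$. Each answer is therefore correct for both $\mathcal F_C$ and $\mathcal F_C^-$, which proves the claim.

Consequently, for some fixed chain $C$, the event $E_C$ has probability at least $1/M$ in the reference experiment.

*Change of measure.* The event $E_C$ depends only on the data, the seed and the vectors $z^C(x)$. Condition the random problem for $C$ on having distinct sample points. The law of these objects then differs from the reference law only in that $n$ independent pairs follow $P_C$ instead of $Q_C$. By Cauchy–Schwarz and Lemma 10,
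$$\mathbb P(E_C\mid\text{distinct sample points})\ge M^{-2}\Big(1+\frac\lambda{4n}\Big)^{-n}\ge M^{-2}e^{-\lambda/4}.$$

*The error.* Let $\hat f^-$ be the learner's output when its oracle uses $\mathcal F_C^-$. Generate each unsampled $z(x)$ from the mixture $(1-v)\nu_C+v\pi_C$, and call $x$ *regular* if the first component is used.

At a regular point, $f_t(x)$ contains the summand $\epsilon_k\xi_t(x)$. These summands are independent of the data and of $\mathcal F_C^-$. Condition on everything except them. Then $\hat f^-$ is fixed, and the errors $|\hat f^-(x)-f_t(x)|$ at regular points are independent, bounded by $2$, and have means at least $\epsilon_k/2$.

Each unsampled point is regular with probability $1-v\ge3/4$. By Hoeffding's inequality, $\operatorname{err}(\hat f^-)\ge\epsilon_k/4$ with probability tending to one as $N\to\infty$, uniformly over learners. With probability tending to one, the sample points are also distinct and the average of $\mathbb E[y^2\mid x]$ over the domain is at most $2v$.

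On $E_C$ we have $\hat f=\hat f^-$. So for $N$ large enough in terms of $k,v,\lambda,n$, the event
$$\{\sigma^2\le2v\ \text{ and }\ \operatorname{err}(\hat f)\ge\epsilon_k/4\}$$
has probability at least $\frac12M^{-2}e^{-\lambda/4}\ge c_ke^{-\lambda}$. By averaging, the same is true for some fixed problem.

After rescaling to $[0,1]$, the variance is at most $v$ and the error is at least
$$\frac{\epsilon_k}8=\frac1{96MD}\,v^{\frac12-2^{-k}}\sqrt{\lambda/n}.$$
Finally, $96MD=96(k+1)4^{k+1}3^{k(k+1)}\le2^{15k^2}$. ∎

## D Proof of Corollary 4

For large $n$, Theorem 1 with $\tau=1/n$ shows that $\lceil\log_2\ln n\rceil$ calls suffice. The guarantee is trivial when $\gamma>1/2$.

Conversely, suppose that $k\le\log_2\ln n$ calls suffice. Apply Theorem 3 with $v=n^{-1/3}$ and $\lambda=1$, and take $\delta=c_k/3<c_k/e$. Then $n\gamma\lesssim k^2$. Comparing the lower bound with the guarantee gives
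$$v^{-2^{-k}}\lesssim2^{15k^2}k^2(\ln n)^a.$$
Taking logarithms gives $2^{-k}\ln n=O((\ln\ln n)^2)$. Therefore
$$k\ge\log_2\ln n-2\log_2\ln\ln n-O(1).\qquad∎$$

## E Proof of Theorem 5

The true function will be a small random signal with a few large spikes. A convex loss that rewards the signal must heavily penalize spikes of the wrong sign. We build a fixed class in which some member avoids these penalties and wins every call.

**The prior.** Let $N=100n^2$ and
$$\alpha=\frac dn\le v^2,\qquad b=\frac{\sqrt\alpha}{20}\min\Big\{1,\sqrt{\frac{vd}\beta}\Big\},\qquad\rho=\frac bv\le\frac1{20}.$$
Let $U=\{\pm b,\pm\frac12\}$. Under the prior $\Pi$ on $U^N$, the coordinates $u_x$ are independent and symmetric. Each is a *spike*, meaning $|u_x|=\frac12$, with probability $\alpha$.

Given $u$, labels in $\{-1,0,1\}$ satisfy
$$\mathbb P(y=\pm1\mid x)=\begin{cases}(v\pm u_x)/2,&|u_x|=b,\\ (1\pm u_x)/2,&|u_x|=\frac12.\end{cases}$$
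Thus $f^*=u$.

Let $r=100d$. An *edit* is a map on $U^N$ that overwrites at most $r$ specified coordinates with specified values in $U$. There are at most $(4N+1)^r$ edits. We call $J$ *additive* if $J(u)=\sum_x\ell_x(u_x)$.

**Lemma 11.** *There is a set $\mathcal G\subseteq U^N$ with $\ln|\mathcal G|\lesssim d\ln n$ such that, for every additive $J$, the set*
$$A_J=\big\{u: J(e(u))<\min\nolimits_{\mathcal G}J\ \text{ for some edit }e\big\}$$
*satisfies $\Pi(A_J)\le e^{-5d}$.*

*Proof.* The sets $\{u:J(u)<\theta\}$ with $J$ additive are halfspaces in the $4N$ indicators $\mathbf 1\{u_x=c\}$. By Sauer's lemma, there are at most $(4^N+1)^{4N+1}\le e^{10N^2}$ such sets.

Let $p=e^{-5d}(4N+1)^{-r}$ and draw $\lceil11N^2/p\rceil$ independent vectors from $\Pi$. By a union bound, with positive probability they meet every such set of mass at least $p$. Fix a collection $\mathcal G_0$ with this property, and let $\mathcal G$ consist of all edits of its members. Then $\ln|\mathcal G|\lesssim d\ln n$.

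For each edit $e$, the function $J\circ e$ is additive. The set $\{u:J(e(u))<\min_{\mathcal G}J\}$ misses $\mathcal G_0$, so its mass is less than $p$. Summing over edits proves the lemma. ∎

**Lemma 12.** *Condition on a dataset with distinct sample points. Let $J=\sum_x\ell_x$ be additive, with every $\ell_x$ convex. Under the posterior of $u$,*
$$\mathbb P\big(J(u)<\min\nolimits_{\mathcal G}J,\ \text{and at most }r\text{ sample points are spikes}\big)\le3ne^{-\beta}.$$

*Proof.* *The posterior.* The coordinates of $u$ remain independent. Unsampled coordinates follow the prior, and coordinates with label $0$ are uniform on $\pm b$.

Let $I$ be the set of sample points $x$ whose label $y_x$ is nonzero. A coordinate in $I$ is a spike with probability
$$\frac{\alpha}{\alpha+(1-\alpha)v}\ge\frac\alpha{2v},$$
and each sign of the spike has conditional probability at least $1/4$. If it is not a spike, its sign equals $y_x$ with probability $(1+\rho)/2$.

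We generate this last sign as follows, independently of the spikes. Draw a uniform sign $\chi_x$, and independently *mark* $x$ with probability $\rho$. Put $\tilde\chi_x=y_x$ if $x$ is marked, and $\tilde\chi_x=\chi_x$ otherwise. Then $u_x=b\tilde\chi_x$ whenever $x\in I$ is not a spike.

*Costly spikes.* For $x\in I$, choose $\omega_x\in\{\pm1\}$ such that $c_x:=\ell_x(\omega_xb)-\ell_x(-\omega_xb)\ge0$. Call $x$ *costly* if $u_x=\omega_x/2$. This has probability at least $\alpha/(8v)$. By convexity,
$$\ell_x(\omega_x/2)-\ell_x(-\omega_xb)\ge\frac{1/2+b}{2b}\,c_x\ge\frac{c_x}{4b}.\tag{4}$$

Sort $I$ by decreasing $c_x$. Split it into consecutive blocks $I_1,I_2,\dots$ of size $m=\lceil64v\beta/\alpha\rceil\le65v\beta/\alpha$, where the last block may be shorter.

A full block contains at least $8\beta$ costly points in expectation. By Chernoff's bound, it contains at least $4\beta$ except with probability $e^{-\beta}$.

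The number $X$ of marked points in a block satisfies $\mathbb Ee^X\le e^{2\rho m}$. So, except with probability $e^{-\beta}$,
$$X\le2\rho m+\beta\le\frac\beta b\Big(\frac{130b^2}\alpha+b\Big)\le\frac\beta b .$$
All these block conditions hold except with probability $2ne^{-\beta}$.

*A comparison vector.* Define $u'$ to equal $u$ outside $I$, to equal $b\tilde\chi$ on $I_1$, and to equal $b\chi$ on $I\setminus I_1$. Obtain $u''$ from $u'$ by overwriting the spike positions of $u$ in $I$: put $-\omega_xb$ at costly points and $u_x$ at the other spikes. If at most $r$ sample points are spikes, then $u''$ is an edit of $u'$.

Passing from $u$ to $u''$ can increase the loss only at marked points outside $I_1$, and by at most $c_x$ at each. Under the block conditions, the total increase in block $I_{j+1}$ is at most $(\beta/b)\max_{I_{j+1}}c_x$. By (4), the costly points of the full block $I_j$ decrease the loss by at least $(\beta/b)\min_{I_j}c_x$, which is no smaller. Summing over $j$ gives $J(u'')\le J(u)$.

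Hence the event in the lemma, together with the block conditions, implies $u'\in A_J$.

*Change of measure.* The vector $u'$ has independent coordinates. Its unsampled coordinates follow the prior. Its sampled coordinates take values $\pm b$ and are uniform, except for at most $m$ whose signs have mean $\pm\rho$. Its density with respect to $\Pi$ therefore has second moment at most
$$(1-\alpha)^{-n}(1+\rho^2)^m\le e^{2d+m\rho^2}\le e^{3d},$$
where we used $m\rho^2\le65\beta b^2/(\alpha v)\le d$. Cauchy–Schwarz and Lemma 11 give $\mathbb P(u'\in A_J)\le e^{-d}\le e^{-\beta}$. Adding the failure probability of the block conditions proves the lemma. ∎

**Proof of Theorem 5.** Draw $u\sim\Pi$ and let $\mathcal F=\mathcal G\cup\{u\}$.

On the finite set $U^N$, lexicographic tie-breaking is equivalent to adding $\sum_x\kappa^xu_x$ to the objective for a small enough $\kappa>0$. This preserves additivity and convexity, so we may assume that no call has ties.

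Run the learner with an oracle for $\mathcal G$. Its objectives $J_1,\dots,J_K$ and its output $\hat f^-$ depend only on the data and its seed. The real run is identical unless $J_j(u)<\min_{\mathcal G}J_j$ for some $j$. We bound the probabilities of five bad events.

1. Two sample points coincide. This has probability at most $n^2/(2N)=0.005$.
2. More than $r$ sample points are spikes. By Markov's inequality, this has probability at most $n\alpha/r=0.01$.
3. Neither of the above occurs, but the two runs differ. By Lemma 12, this has probability at most $3Kne^{-\beta}=0.03$.
4. $\operatorname{err}(\hat f^-)<b/4$. Given the data and the seed, each unsampled point independently satisfies $|\hat f^-(x)-u_x|\ge b$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $N/4$ do so with probability at most $0.01$.
5. $\sigma^2>4v$. The variance is at most $v$ plus the fraction of spikes in the domain. By Markov's inequality, this event has probability at most $\alpha/(3v)\le1/12$.

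These probabilities sum to less than $1/2$. By averaging, some fixed $u$ has $\sigma^2\le4v$ and gives $\operatorname{err}(\hat f)\ge b/4$ with probability at least $1/2$. Rescaling to $[0,1]$ gives variance at most $v$ and error at least $b/8$, as claimed. ∎
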